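\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Orc}{\mathfrak{M}}
\newcommand{\nP}{n_{\bbP}}
\newcommand{\nQ}{n_{\bbQ}}
\newcommand{\Qhat}{\widehat{\bbQ}_X}
\newcommand{\fcm}{\hat f_{\mathsf{CM}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{thm}{Theorem}[section]
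\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{What is the density ratio worth?\\
Oracle learning bounds for well-specified covariate shift adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods for covariate shift adaptation, including the doubly-robust (DR) estimator, are built around an estimate of the covariate density ratio. This paper asks how many labels that ratio is worth. We study well-specified regression over an arbitrary, possibly non-convex, class of $[-1,1]$-valued functions, with responses in $[-2,2]$. The benchmark is an oracle that knows the source and target covariate distributions and is minimax for that particular pair. Let $\Rad_N$ be the worst-case Rademacher complexity of the class.

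We prove three results on the expected excess target risk. (i) With $N$ labels and no pilot estimates, a single estimator is within a factor $1+\varepsilon$ of the oracle with $c_\varepsilon\min\{N,\Rad_N^{-2}\}/\log^3(eN)$ labels, apart from an additive term $C_\varepsilon(\Rad_m^2+1/m)\log^3(em)$ for $m$ unlabeled target points. This holds for all source--target pairs at once, with no overlap condition. (ii) The exchange rate is sharp up to logarithms: whenever $\Rad_N\ge CN^{-1/2}\log^3(eN)$, the class has an extension to one additional covariate value on which no estimator improves it. (iii) If the target is known and equivalent to the source, and a pilot ratio is correct within a factor of two, then $N$ labels are worth order $\min\{N,\tau^{-2}\}$ oracle labels, where $\tau$ is a known $L^2$ bound on the product of the relative ratio error and the pilot regression error. The results are information-theoretic; we give no efficient algorithm.
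\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor is often trained on one population and used on another. Under \emph{covariate shift} \cite{shimodaira}, the two populations share a regression function but have different covariate distributions. The learner receives labeled source data and unlabeled target covariates, and is evaluated on the target.

The classical remedy is to weight the source loss by the covariate density ratio. Since this ratio is hard to estimate, the \emph{doubly-robust (DR)} estimator \cite{kato} pairs a pilot ratio with a pilot regression function. Lee and Ma \cite{leema} bound its excess target risk, for a well-specified class $\calF$, by the product of the two pilot errors plus the Rademacher complexities of $\calF$. They illustrate the bound with Frobenius-norm-bounded neural networks, whose complexity is of order $N^{-1/2}$. For parametric models they pursue a stronger goal: a fast rate that reflects the actual source--target pair and needs no accuracy from the pilots. The DR estimator does not meet that goal (Remark~\ref{rmk:counter}), but the goal makes sense for every class:

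\begin{quote}
\emph{Can a learner who knows nothing about the density ratio do as well, for every source--target pair, as the best procedure designed for that pair?}
\end{quote}

The usual route to such a statement is to compute the minimax rate and then attain it. That route is not available here. For a non-convex class and a target that may lie outside the source support, the problem includes the estimation of arbitrary bounded nonlinear functionals of the regression function. Moreover, the answer cannot always be positive, since the example of Robins and Ritov \cite{robinsritov} shows that knowing the design distribution can be indispensable.

We compare the learner with the oracle directly, without computing the risk of either. The comparison is governed by the worst-case Rademacher complexity $\Rad_N$. For well-specified classes of $[-1,1]$-valued functions and responses in $[-2,2]$, our contributions are the following.
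\begin{enumerate}[label=(\roman*)]
\item \textbf{Oracle bounds without pilots.} Up to logarithms, $N$ labels from an unknown source are worth at least $\min\{N,\Rad_N^{-2}\}$ labels in the hands of the oracle. An unknown target adds, again up to logarithms, the \emph{squared} complexity at the unlabeled sample size (Theorem~\ref{thm:main}). For the networks of \cite{leema}, with fixed depth and norm bounds, the loss in the number of labels is a factor $O(\log^3N)$.
\item \textbf{A converse for every class.} If $\Rad_N\ge CN^{-1/2}\log^3(eN)$, then the functions of $\calF$ can be extended to one extra covariate value so that this exchange rate is unimprovable up to logarithms (Theorem~\ref{thm:lower}). Hence, for known targets, the source distribution is worth only a polylogarithmic factor on all one-point extensions if and only if $\Rad_N=\tilde O(N^{-1/2})$ (Corollary~\ref{cor:iff}).
\item \textbf{Double robustness in the sample size.} Suppose that the target is known and equivalent to the source, and that the pilot ratio is correct within a factor of two. Then a known bound $\tau$ on the $L^2$ norm of the product of the relative ratio error and the regression error can replace $\Rad_N$, with no logarithms and no complexity condition (Theorem~\ref{thm:dr}).
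\end{enumerate}

Both upper bounds come from replacing the oracle's observations by the learner's, one at a time. The cost of each replacement is proportional to the \emph{current} Bayes risk. The total cost is therefore a factor, which remains useful however small the oracle risk is.

\subsection{Related works}

\paragraph{Covariate shift}
Learning bounds for importance weighting with a known ratio are given in \cite{cortes}. Optimal rates are known for several particular models: linear regression \cite{lei}, regular parametric families \cite{ge}, kernel and elliptical classes \cite{mpw,pwx}, and H\"older classes \cite{kpotufe,pmw,shz,zamolodtchikov}. Many of the estimators in these works do not use the density ratio, and neither do pseudo-labeling \cite{wang} and target-induced tilting \cite{tilt}. Their optimality is established by matching a rate computed for the model at hand. We know of no earlier comparison with the oracle that covers all bounded classes and all source--target pairs. Estimators that are minimax given the design are standard for convex models; see \cite{armstrong,hirshberg,lei}.

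\paragraph{The value of knowing the design}
Besides \cite{robinsritov}, the closest work is \cite{mzjw}. It shows that in off-policy evaluation for multi-armed bandits, an unknown behavior policy inflates the risk relative to the oracle by a factor proportional to the support size of the target policy. See also \cite{zeng} for discrete covariates. Our lower bound embeds a problem of this kind in an arbitrary class, and uses Poisson moment matching as in \cite{wuyang}. In the positive direction, regression is asymptotically equivalent to white noise on smoothness classes whose smoothness exceeds half the dimension, for regular designs \cite{brownlow,bclz,reiss}. Our comparison is weaker, being one-sided and restricted to squared error, but it needs no smoothness and no condition on the design.

\paragraph{Doubly-robust and structure-agnostic estimation}
The structure-agnostic framework treats pilot estimates as black boxes \cite{bkw}. Within it, the product of pilot errors is unavoidable for treatment effects \cite{jin}; see \cite{gu} for a refinement in terms of approximation and stochastic errors. These results concern specific functionals. Theorem~\ref{thm:dr} concerns the oracle risk of an arbitrary class.

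\paragraph{Comparison of experiments}
Our replacement argument is an approximate version of the tensorization of the \emph{less noisy} order of channels \cite{korner,pw}, which has a $\chi^2$ characterization \cite{makur}. The variance decrement that it tracks is familiar from correlation rounding \cite{brs}. The norm comparison that we need is essentially that of \cite{sst}, and the combinatorial lemma is a variant of one in \cite{abch}; we prove both in the required forms. The new step is to combine these tools so that the approximation error scales with the posterior variance.

\section{Problem formulation}
\label{sec:problem}

Let $\bbP$ and $\bbQ$ be the source and target distributions of $(X,Y)\in\bbX\times\bbR$, with covariate marginals $\bbP_X$ and $\bbQ_X$. We write $\|g\|_\mu^2:=\int g^2\,d\mu$. The learner knows a class $\calF$ of measurable functions on $\bbX$. For measurability, we suppose that $\calF$ has a countable subset $\calF_0$ such that every $f\in\calF$ is the pointwise limit of a sequence in $\calF_0$.

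\begin{assumption}[Covariate shift model]
\label{a:shift}
One function $f^*$ is a version of both $\bbE_\bbP[Y\mid X=\cdot]$ and $\bbE_\bbQ[Y\mid X=\cdot]$.
\end{assumption}

\begin{assumption}[Well-specified model]
\label{a:well}
$f^*\in\calF$.
\end{assumption}

\begin{assumption}[Uniform boundedness]
\label{a:bounded}
Every $f\in\calF$ takes values in $[-1,1]$, and $|Y|\le2$ almost surely.
\end{assumption}

\paragraph{Observational data.}
We observe $\nP$ independent pairs $(X_i,Y_i)\sim\bbP$ and, independently, $\nQ$ independent draws from $\bbQ_X$, whose empirical distribution is $\Qhat$.

\paragraph{Excess risk and oracle risk.}
Under squared loss, the excess $\bbQ$-risk of a predictor $f$ is $\calE_\bbQ(f)=\|f-f^*\|_{\bbQ_X}^2$. For a fixed pair of marginals, the \emph{oracle risk} is
\begin{equation}
\label{eq:oracle}
\Orc_n(\bbP_X,\bbQ_X;\calF):=\inf_{\hat f}\ \sup_{f^*,\,\bbP_{Y|X}}\ \bbE\,\|\hat f-f^*\|_{\bbQ_X}^2 .
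\end{equation}
The supremum is over $f^*\in\calF$ and conditional laws on $[-2,2]$ with mean $f^*$. The infimum is over all estimators based on $n$ labeled source pairs. They may depend on $\bbP_X$ and $\bbQ_X$ and need not take values in $\calF$. We write $\Orc_n$ when the arguments are clear.

Data with $|Y|\le1$, as in \cite{leema}, satisfy Assumption~\ref{a:bounded}. The wider response range matters for the benchmark: it makes the oracle face non-degenerate noise. We do not compete with an oracle that exploits nearly noiseless labels.

\paragraph{Covariate density ratio.}
The oracle knows $\rho^*:=d\bbQ_X/d\bbP_X$ whenever it exists. Theorem~\ref{thm:main} does not require it to exist.

\medskip
Throughout, $c,C$ denote positive absolute constants, and $c_\varepsilon,C_\varepsilon$ denote positive constants that depend only on $\varepsilon$. Their values may change between occurrences.

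\section{Conditionally minimax covariate shift adaptation}
\label{sec:estimator}

A \emph{binary label at $x$} is a variable in $\{-2,2\}$ that equals $y$ with probability $\frac12+\frac18yf(x)$, where $f$ is the regression function. Its mean is $f(x)$. We first replace each $Y_i$, independently, by $\tilde Y_i\in\{-2,2\}$ with conditional mean $Y_i$. Given the covariates, the $\tilde Y_i$ are independent binary labels for $f^*$.

For a rule $\delta:\{-2,2\}^{\nP}\to\conv(\calF)$, define its worst-case risk on the observed covariates by
\begin{equation}
\label{eq:W}
W(\delta):=\sup_{f\in\calF}\ \sum_{y\in\{-2,2\}^{\nP}}\|\delta(y)-f\|_{\Qhat}^2\prod_{i=1}^{\nP}\Big\{\frac12+\frac{y_if(X_i)}8\Big\}.
\end{equation}
The \emph{conditionally minimax (CM) estimator} is
\begin{equation}
\label{eq:cm}
\fcm:=\hat\delta(\tilde Y_1,\dots,\tilde Y_{\nP}),\qquad\text{where}\quad W(\hat\delta)\le\Big(1+\frac1{\nP}\Big)\inf_\delta W(\delta).
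\end{equation}
For a measurable choice, enumerate the rules whose values are rational convex combinations of $\calF_0$, and take the first that qualifies. If the infimum is zero, all members of $\calF$ agree $\Qhat$-almost everywhere and every rule qualifies. When $\bbQ_X$ is known, we may use it in place of $\Qhat$. The estimator has no pilots and no tuning parameters, but \eqref{eq:W} is an optimization problem of exponential size.

\begin{rmk}[The DR estimator needs accurate pilots]
\label{rmk:counter}
Theorem~5.1 of \cite{leema}, in the November 2025 version, asserts a $1/n$ rate for the DR estimator in parametric models with arbitrary bounded pilots. This fails as stated. Take $\bbP=\bbQ$, $Y\equiv0$, $f(x;\theta)=\theta\in[-1,1]$, and pilots $\hat\rho\equiv\hat f_0\equiv\frac12$. All assumptions of that theorem hold. For every sample the DR empirical risk is $\frac12\theta^2+\frac12(\frac12-\theta)^2$, so its minimizer is $\frac14$ and the excess risk is $\frac1{16}$. The example does not affect Theorem~4.1 of \cite{leema}.
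\end{rmk}

\section{Oracle learning bounds without pilot estimates}
\label{sec:upper}

\subsection{Rademacher complexity guarantees}

\begin{defi}[Worst-case Rademacher complexity]
With independent uniform signs $\sigma_i$, let
\begin{equation}
\label{eq:kappa}
\Rad_N=\Rad_N(\calF):=\sup_{x_1,\dots,x_N\in\bbX}\bbE\sup_{f\in\calF}\Big|\frac1N\sum_{i=1}^N\sigma_if(x_i)\Big|,
\qquad
\kappa_N:=\max\Big\{\Rad_N^2,\frac1N\Big\}\log^3(eN).
\end{equation}
\end{defi}

\begin{thm}[Oracle bound for the CM estimator]
\label{thm:main}
Let Assumptions \ref{a:shift}--\ref{a:bounded} hold and let $\varepsilon\in(0,1]$. For every pair $(\bbP_X,\bbQ_X)$ and every integer $1\le n\le c_\varepsilon/\kappa_{\nP}$,
\begin{equation}
\label{eq:main}
\bbE\,\calE_\bbQ(\fcm)\le(1+\varepsilon)\,\Orc_n(\bbP_X,\bbQ_X;\calF)+C_\varepsilon\kappa_{\nQ}.
\end{equation}
If $\bbQ_X$ is used in place of $\Qhat$ in \eqref{eq:W}, the last term can be omitted.
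\end{thm}

The proof is in Appendix~\ref{app:main}. The constants do not depend on the class or on the distributions, so the shift enters only through the oracle risk. Consider any bound on the expected excess risk, uniform over the model in \eqref{eq:oracle}, for any procedure that uses the true ratio or is tuned to the true marginals. By \eqref{eq:main}, that bound passes to $\fcm$, at the reduced sample size and with the target term added.

The main ingredient is a comparison of Bayes risks. Let $f$ be drawn from a finitely supported prior $\pi$ on $\calF$, and let $\varphi=\varphi(f)$ be a real parameter. For a fixed design $S\in\bbX^N$, let $\mmse_S(\varphi;\pi)$ be the expected posterior variance of $\varphi$ given one binary label at each entry of $S$. Let $\mmse_n(\varphi;\pi)$ be the same quantity given $n$ fresh draws from $\bbP_X$ with binary labels.

\begin{thm}[One design serves all priors]
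\label{thm:bayes}
Let $\calF$ be $[-1,1]$-valued, $\varepsilon\in(0,1]$ and $1\le n\le c_\varepsilon/\kappa_N$. For every $\bbP_X$ there is a function $\Lambda:\bbX^N\to[1,\infty)$ with $\bbE_{S\sim\bbP_X^{\otimes N}}\Lambda(S)\le1+\varepsilon$ such that
\begin{equation}
\label{eq:bayes}
\mmse_S(\varphi;\pi)\le\Lambda(S)\,\mmse_n(\varphi;\pi)
\end{equation}
for all $S$, all finitely supported priors $\pi$, and all $\varphi$.
\end{thm}

The strength of \eqref{eq:bayes} is that the prior and the parameter may be chosen after seeing $S$. Here is the idea of the proof, which is in Appendix~\ref{app:bayes}. If the posterior variance of $\varphi$ is $v$, a label at $x$ reduces it by about $\psi(x)^2$, where $\psi(x)$ is the posterior covariance of $\varphi$ and $f(x)$. Whatever the posterior, $\psi/\sqrt v$ lies in the absolutely convex hull of $\calF$, which has the same Rademacher complexity as $\calF$. The averages of $\psi^2$ over the design and over $\bbP_X$ are thus comparable up to an error of order $\kappa_Nv$. Each replacement of a fresh draw by a design point costs a factor $1+O(\kappa_N)$, so we can afford order $1/\kappa_N$ replacements.

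\subsection{An illustration with Frobenius-norm-bounded neural networks}

Consider the class of \cite[Section~4.3]{leema}. The inputs have Euclidean norm at most $R$, and $\calF$ consists of the functions $\eta\circ\mathsf{NN}$. Here $\mathsf{NN}$ is a depth-$d$ network without biases, with $1$-Lipschitz positively homogeneous activations and weight matrices satisfying $\|\mathbf W_j\|_{\mathsf F}\le M_{\mathsf F}(j)$. The fixed map $\eta:\bbR\to[-1,1]$ is $L$-Lipschitz with $\eta(0)=0$. By \cite[Theorem~1]{grs}, for any inputs $z_1,\dots,z_N$,
\begin{equation}
\label{eq:grs}
\bbE\sup_{\mathsf{NN}}\Big|\sum_{i=1}^N\sigma_i\mathsf{NN}(z_i)\Big|\le\big(1+\sqrt{2d\log2}\big)\prod_{j=1}^dM_{\mathsf F}(j)\cdot\Big(\sum_{i=1}^N\|z_i\|_2^2\Big)^{1/2}.
\end{equation}
The contraction principle gives $\kappa_N\le C\Gamma\log^3(eN)/N$, where $\Gamma:=1+dL^2R^2\prod_jM_{\mathsf F}(j)^2$. Theorem~\ref{thm:main} with $\varepsilon=1$ now yields the following.

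\begin{cor}
\label{cor:nn}
For this class, under Assumptions \ref{a:shift}--\ref{a:bounded}, and for every source--target pair,
\[
\bbE\,\calE_\bbQ(\fcm)\le2\,\Orc_n+\frac{C\Gamma\log^3(e\nQ)}{\nQ},
\qquad\text{provided that}\quad n:=\Big\lfloor\frac{c\,\nP}{\Gamma\log^3(e\nP)}\Big\rfloor\ge1.
\]
\end{cor}

The same conclusion holds for any $[-1,1]$-valued class and $\Gamma\ge1$ with $\Rad_N^2\le\Gamma/N$ for all $N$. For example, $\Gamma=1$ works for the unit ball of a reproducing kernel Hilbert space whose kernel is bounded by one.

\begin{rmk}[An explicit rate]
Suppose that $\rho^*$ exists and lies in $L^2(\bbP_X)$. The oracle may minimize the $\rho^*$-weighted empirical risk. For $\rho_i:=\rho^*(X_i)>0$, the map $z\mapsto\rho_i\{(Y_i-\eta(z/\rho_i))^2-Y_i^2\}$ is $6L$-Lipschitz and vanishes at zero, and $\rho_i\mathsf{NN}(X_i)=\mathsf{NN}(\rho_iX_i)$. Symmetrization, contraction and \eqref{eq:grs} therefore give $\Orc_n\le C\|\rho^*\|_{\bbP_X}\sqrt{\Gamma/n}$. In the setting of Corollary~\ref{cor:nn},
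\[
\bbE\,\calE_\bbQ(\fcm)\le C\Gamma\Big\{\frac{\|\rho^*\|_{\bbP_X}\log^{3/2}(e\nP)}{\sqrt{\nP}}+\frac{\log^3(e\nQ)}{\nQ}\Big\}.
\]
The corresponding bound (4.10) of \cite{leema} contains a product of pilot errors and a target term $\nQ^{-1/2}$. For pairs on which the oracle is faster than $n^{-1/2}$, Corollary~\ref{cor:nn} improves accordingly.
\end{rmk}

\section{Lower bounds for adaptation without the density ratio}
\label{sec:lower}

When $\Rad_N$ is of order $N^{-1/p}$ with $p>2$, Theorem~\ref{thm:main} converts $N$ labels into only about $N^{2/p}$ oracle labels. We now show that this loss can be realized on top of any given class. A \emph{one-point extension} $\calF^+$ of $\calF$ is obtained by adjoining a point $x_\star$ to $\bbX$ and assigning to each $f\in\calF$ a value $f(x_\star)\in[-1,1]$. Since $N\Rad_N$ is non-decreasing in $N$, separating the copies of $x_\star$ from the other points gives
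\begin{equation}
\label{eq:ext}
\Rad_N(\calF)\le\Rad_N(\calF^+)\le\Rad_N(\calF)+N^{-1/2}.
\end{equation}
Theorem~\ref{thm:main} thus gives the same guarantee for $\calF$ and $\calF^+$, up to constants.

\begin{thm}[Sharpness of the exchange rate]
\label{thm:lower}
Let $\calF$ be any $[-1,1]$-valued class, and let $N$ satisfy $N\Rad_N(\calF)^2\ge C\log^6(eN)$. There are a one-point extension $\calF^+$, a finitely supported target $\bbQ_X$, and a finite family $\calP$ of sources with the same support as $\bbQ_X$, all depending on $N$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $\bbP_X\in\calP$ and $1\le n\le N$,
\[
\Orc_n(\bbP_X,\bbQ_X;\calF^+)\le\frac{C\log^6(eN)}{n\,\Rad_N(\calF)^2}.
\]
\item Every estimator $\hat f$ that knows $\calF^+$, $\bbQ_X$ and $\calP$, and observes $N$ source pairs with binary labels, satisfies
\[
\sup_{\bbP_X\in\calP}\ \sup_{f^*\in\calF^+}\bbE\,\calE_\bbQ(\hat f)\ge\frac{c}{\log^2(eN)}.
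\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. In this construction $\rho^*$ is finite and positive and $\bbQ_X$ is known, so the density ratio is exactly the information that the learner lacks. By (i) and (ii), no estimator stays within a constant factor of $\Orc_n$ once $n$ is much larger than $\Rad_N^{-2}\log^8(eN)$. Theorem~\ref{thm:main} allows $n$ of order $\Rad_N^{-2}/\log^3(eN)$.

\begin{cor}
\label{cor:iff}
For a $[-1,1]$-valued class $\calF$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\Rad_N(\calF)=O(N^{-1/2}\log^aN)$ for some $a\ge0$.
\item There are $a\ge0$, $b\in(0,1]$ and $B<\infty$ such that the following holds for all large $N$, with $n=\lfloor bN/\log^aN\rfloor$. For every one-point extension $\calF^+$ and every known target $\bbQ_X$, some estimator based on $N$ source pairs satisfies
\[
\bbE\,\calE_\bbQ(\hat f)\le B\,\Orc_n(\bbP_X,\bbQ_X;\calF^+)
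\]
for all sources $\bbP$ obeying Assumptions \ref{a:shift}--\ref{a:bounded} with the class $\calF^+$.
\end{enumerate}
\end{cor}

Indeed, (a) implies (b) by Theorem~\ref{thm:main} and \eqref{eq:ext}. If (b) holds, then for each large $N$ either $N\Rad_N^2<C\log^6(eN)$, or Theorem~\ref{thm:lower} gives $n\Rad_N^2\le CB\log^8(eN)$. Both cases yield (a).

\section{Oracle learning bounds with pilot estimates}
\label{sec:dr}

For classes with slowly decaying complexity, Theorem~\ref{thm:lower} leaves a role for the pilots. Let $\hat\rho:\bbX\to(0,\infty)$ and $\hat f_0:\bbX\to[-1,1]$ be fixed black-box estimates of $\rho^*$ and $f^*$, for instance computed from independent data.

\begin{assumption}[Pilot accuracy]
\label{a:pilot}
The target $\bbQ_X$ is known, and $\bbP_X$ and $\bbQ_X$ are mutually absolutely continuous. Moreover, $\frac12\le\hat\rho/\rho^*\le2$ almost everywhere, and for a known $\tau\ge0$,
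\begin{equation}
\label{eq:tau}
\big\|(\hat\rho/\rho^*-1)(\hat f_0-f^*)\big\|_{\bbP_X}\le\tau .
\end{equation}
\end{assumption}

\begin{thm}[Double robustness in the sample size]
\label{thm:dr}
There is an estimator $\hat f$, depending only on $(\calF,\bbQ_X,\hat\rho,\hat f_0,\tau)$ and the source sample, with the following property. Under Assumptions \ref{a:shift}--\ref{a:pilot}, for every $\varepsilon\in(0,1]$ and every integer $1\le n\le c_\varepsilon\min\{\nP,\tau^{-2}\}$,
\[
\bbE\,\calE_\bbQ(\hat f)\le(1+\varepsilon)\,\Orc_n(\bbP_X,\bbQ_X;\calF).
\]
\end{thm}

The proof is in Appendix~\ref{app:dr}. The product-rate condition $\tau=O(\nP^{-1/2})$ thus suffices to match the oracle up to a constant factor in the number of labels, for every bounded class. No upper bound on $\rho^*$ is needed. Note that \eqref{eq:tau} differs from the error measure of \cite{leema}. It involves the relative error of $\hat\rho$, and it follows from a bound on the product of two $L^4$ norms, or of an $L^\infty$ and an $L^2$ norm, but not of two $L^2$ norms.

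\section{Discussion}

In well-specified regression with bounded, non-degenerate noise, the Rademacher complexity limits how much the source distribution can be worth to a learner. For classes of complexity $N^{-1/2}$, it is worth at most a polylogarithmic factor in the number of labels, whatever the shift. For classes with polynomially slower decay it can be worth a polynomial factor, which accurate pilots recover under Assumption~\ref{a:pilot}.

Several questions remain. Our estimators solve exponentially large or infinite-dimensional minimax problems, and we do not know when efficient procedures share their guarantees. The logarithmic factors in Theorems \ref{thm:main} and \ref{thm:lower} do not match, and we have not shown that the term $\kappa_{\nQ}$ is necessary. Finally, the lower bound concerns an extension of $\calF$; a particular large class may still allow adaptation without loss on its own domain.

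\appendix

\section{Preliminary facts}
\label{app:prelim}

We use two standard results. The first is a special case of \cite[Theorem~2]{fan}.

\begin{lemma}[Minimax theorem]
\label{lem:minimax}
Let $\mathcal D$ be a compact convex subset of a Hausdorff topological vector space. For each $\theta$ in a set $\Theta$, let $r_\theta:\mathcal D\to\bbR$ be convex and lower semicontinuous. Then
\[
\min_{\delta\in\mathcal D}\sup_{\theta\in\Theta}r_\theta(\delta)=\sup_\pi\min_{\delta\in\mathcal D}\bbE_{\theta\sim\pi}\,r_\theta(\delta),
\]
where $\pi$ ranges over the finitely supported probability measures on $\Theta$.
\end{lemma}

Call a set of vectors \emph{$t$-separated} if any two of them differ by at least $t$ in some coordinate. A maximal $t$-separated subset is a $t$-cover in the supremum norm, and hence in the normalized Euclidean norm. The truncated Dudley integral (see the appendix of \cite{sst}) therefore gives the following.

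\begin{lemma}[Entropy integral]
\label{lem:dudley}
Let $V\subseteq[-1,1]^N$, and let $H(t)$ be the logarithm of the largest size of a $t$-separated subset of $V$. Then
\[
\bbE\sup_{v\in V}\Big|\frac1N\sum_{i=1}^N\sigma_iv_i\Big|\le\frac C{\sqrt N}\Big(1+\int_{N^{-1/2}}^2\sqrt{H(t)}\,dt\Big).
\]
\end{lemma}

\section{Proofs of the main results}

Let $\calG$ be the absolutely convex hull of $\calF$, that is, the set of finite sums $\sum_ka_kf_k$ with $f_k\in\calF$ and $\sum_k|a_k|\le1$. It is $[-1,1]$-valued, and $\Rad_N(\calG)=\Rad_N(\calF)$. For probability measures $\mu,\mu'$ on $\bbX$, put
\[
D_\varepsilon(\mu,\mu'):=\sup_{g\in\calG}\big\{\|g\|_\mu^2-(1+\varepsilon)\|g\|_{\mu'}^2\big\}\in[0,1].
\]
The next four lemmas are proved in Appendix~\ref{app:aux}.

\begin{lemma}[The value of one label]
\label{lem:label}
Let $(\varphi,f)$ be a finitely supported random pair in $\bbR\times\calF$. Put $v:=\Var(\varphi)$ and $\psi(x):=\Cov(\varphi,f(x))$. Then $\psi\in\sqrt v\,\calG$, and a binary label $Y$ at $x$ satisfies
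\[
\frac{\psi(x)^2}4\le v-\bbE\Var(\varphi\mid Y)\le\frac{\psi(x)^2}3\le\frac v3 .
\]
\end{lemma}

An \emph{$\alpha$-thinned draw} is an observation that, with probability $\alpha$, consists of a fresh point $X\sim\bbP_X$ and its binary label, and is otherwise empty.

\begin{lemma}[Thinning]
\label{lem:thin}
For $\alpha,\varepsilon\in(0,1]$ there is an integer $k=k(\alpha,\varepsilon)$ with the following property. For all $n\ge1$, $\pi$ and $\varphi$, the expected posterior variance of $\varphi$ given $kn$ independent $\alpha$-thinned draws is at most $(1+\varepsilon/3)\mmse_n(\varphi;\pi)$.
\end{lemma}

\begin{lemma}[Two-valued shattering]
\label{lem:shatter}
Let $V\subseteq[-1,1]^p$ be non-empty and $t$-separated, where $t\in(0,2]$, and let $0<\zeta\le t/8$. There are a set $A$ of coordinates and numbers $s_x$ and $\gamma_x\ge t/4$, $x\in A$, with $s_x\pm\gamma_x\in[-1,1]$, such that:
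\begin{enumerate}[label=(\roman*)]
\item $\log|V|\le C(1+|A|)\log^2(ep/\zeta)$;
\item for every $\omega\in\{-1,1\}^A$, some $v\in V$ has $|v_x-s_x-\omega_x\gamma_x|\le\zeta$ for all $x\in A$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Comparison of norms]
\label{lem:norm}
Let $\hat\mu$ be the empirical distribution of $N$ independent draws from $\mu$, and let $\varepsilon\in(0,1]$. If $D$ is either $D_\varepsilon(\mu,\hat\mu)$ or $D_\varepsilon(\hat\mu,\mu)$, then
\[
\bbE e^{\lambda D}\le\exp(C_\varepsilon\lambda\kappa_N)\qquad\text{for }0\le\lambda\le c_\varepsilon N .
\]
In particular, $\bbE D\le C_\varepsilon\kappa_N$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:bayes}}
\label{app:bayes}

Set $\alpha=1/3$ and $m=k(\alpha,\varepsilon)\,n$. Since $\kappa_N\ge1/N$, a small enough $c_\varepsilon$ makes both $m/N$ and $m\kappa_N$ smaller than any prescribed constant depending on $\varepsilon$. In particular, we take $m\le N/2$.

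Fix $S=(x_1,\dots,x_N)$, $\pi$ and $\varphi$. We may assume that $\Var(\varphi)>0$. Draw indices $I_1,\dots,I_m$ uniformly without replacement from $\{1,\dots,N\}$, independently of everything else. Let $\hat\mu_t$ be the empirical distribution of the $N-t$ design points whose indices are not among $I_1,\dots,I_t$, and put $\Delta_t:=D_1(\bbP_X,\hat\mu_t)$.

Given $I_1,\dots,I_t$, let $M_t$ be the expected posterior variance of $\varphi$ after observing the labels at $x_{I_1},\dots,x_{I_t}$ and $m-t$ thinned draws. It is a function of $I_1,\dots,I_t$, and $M_t\ge(2/3)^m\Var(\varphi)>0$ by Lemma~\ref{lem:label}. At the two ends,
\begin{equation}
\label{eq:ends}
M_0\le(1+\varepsilon/3)\mmse_n(\varphi;\pi),\qquad M_m\ge\mmse_S(\varphi;\pi).
\end{equation}
The first bound is Lemma~\ref{lem:thin}. The second holds because $M_m$ uses only some of the labels at $S$.

\paragraph{One replacement.}
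Fix $t<m$ and $I_1,\dots,I_t$. The experiments defining $M_t$ and $M_{t+1}$ share $t$ design labels and $m-t-1$ thinned draws. Condition on these shared observations, and let $v$ and $\psi$ be as in Lemma~\ref{lem:label} for the resulting posterior.

Let $G_{\rm or}$ be the expected decrease of the posterior variance due to one more thinned draw. Let $G_{\rm des}$ be the expected decrease due to the label at $x_{I_{t+1}}$, averaged over $I_{t+1}$. Both new observations are independent of the shared ones given $f$, so Lemma~\ref{lem:label} gives
\[
G_{\rm or}\le\tfrac19\|\psi\|_{\bbP_X}^2\le\tfrac19v,\qquad G_{\rm des}\ge\tfrac14\|\psi\|_{\hat\mu_t}^2 .
\]
Because $\psi\in\sqrt v\,\calG$, we have $\|\psi\|_{\bbP_X}^2\le2\|\psi\|_{\hat\mu_t}^2+\Delta_tv$. Hence $G_{\rm or}\le G_{\rm des}+\Delta_tv/9$, and
\[
v-G_{\rm des}\le v-G_{\rm or}+\tfrac19\Delta_tv\le(1+\Delta_t)(v-G_{\rm or}).
\]
The number $\Delta_t$ does not depend on the shared observations. Averaging over them gives
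\begin{equation}
\label{eq:step}
\bbE[M_{t+1}\mid I_1,\dots,I_t]\le(1+\Delta_t)M_t .
\end{equation}

\paragraph{Combining the replacements.}
Write $\bbE_I$ for the expectation over the indices. By \eqref{eq:step} and Jensen's inequality, $\bbE_I\log M_{t+1}\le\bbE_I\log M_t+\bbE_I\Delta_t$. Summing over $t$ and using \eqref{eq:ends} proves \eqref{eq:bayes} with
\[
\Lambda(S):=(1+\varepsilon/3)\exp\Big(\sum_{t=0}^{m-1}\bbE_I\Delta_t\Big),
\]
which depends on neither $\pi$ nor $\varphi$.

Now let $S\sim\bbP_X^{\otimes N}$. Then $\hat\mu_t$ is the empirical distribution of $N-t\ge N/2$ independent draws from $\bbP_X$. Since $N\Rad_N$ is non-decreasing, $\kappa_{N-t}\le4\kappa_N$. Jensen's inequality and Lemma~\ref{lem:norm} give, for small enough $c_\varepsilon$,
\[
\bbE\Lambda(S)\le(1+\varepsilon/3)\,\frac1m\sum_{t=0}^{m-1}\bbE e^{m\Delta_t}\le(1+\varepsilon/3)\,e^{Cm\kappa_N}\le(1+\varepsilon/3)^2\le1+\varepsilon .
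\]
This completes the proof.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Condition on $S=(X_1,\dots,X_{\nP})$ and on $\Qhat$. Let $\mathcal K$ be the closure of $\conv(\calF)$ in $L^2(\Qhat)$. It is convex and weakly compact. Allowing rules with values in $\mathcal K$ does not change $\inf W$, because $W$ is continuous in norm. For fixed $f$, the risk in \eqref{eq:W} is convex and continuous in the rule, hence weakly lower semicontinuous. For a finitely supported prior, the best rule is the posterior mean, which lies in $\conv(\calF)$. Lemma~\ref{lem:minimax} and Theorem~\ref{thm:bayes} therefore give
\begin{equation}
\label{eq:dual}
\inf_\delta W(\delta)=\sup_\pi\int\mmse_S(f(x);\pi)\,d\Qhat(x)\le\Lambda(S)\sup_\pi\int\mmse_n(f(x);\pi)\,d\Qhat(x).
\end{equation}

Fix $\pi$, and let $\bar f$ be the posterior mean of $f$ given $n$ fresh draws with binary labels. The last integral in \eqref{eq:dual} equals $\bbE\|\bar f-f\|_{\Qhat}^2$. Also, $\bbE\|\bar f-f\|_{\bbQ_X}^2$ is a Bayes risk in the oracle's problem, so it is at most $\Orc_n$. Since $(\bar f-f)/2\in\calG$, we obtain
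\[
\inf_\delta W(\delta)\le\Lambda(S)\big\{(1+\varepsilon)\Orc_n+4D_\varepsilon(\Qhat,\bbQ_X)\big\}.
\]
Likewise $(\fcm-f^*)/2\in\calG$, so \eqref{eq:cm} gives
\[
\bbE\big[\calE_\bbQ(\fcm)\mid S,\Qhat\big]\le(1+\varepsilon)\Big(1+\frac1{\nP}\Big)\inf_\delta W(\delta)+4D_\varepsilon(\bbQ_X,\Qhat).
\]
The condition $n\ge1$ forces $1/\nP\le\kappa_{\nP}\le c_\varepsilon$, and we may take $c_\varepsilon\le\varepsilon$. As $S$ and $\Qhat$ are independent, Theorem~\ref{thm:bayes} and Lemma~\ref{lem:norm} yield
\[
\bbE\,\calE_\bbQ(\fcm)\le(1+\varepsilon)^4\Orc_n+C_\varepsilon\kappa_{\nQ}.
\]
Replacing $\varepsilon$ by $\varepsilon/15$ proves \eqref{eq:main}. If $\bbQ_X$ replaces $\Qhat$, the same argument applies and both $D_\varepsilon$ terms are zero.

\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

Write $\Rad=\Rad_N(\calF)$ and $\ell=\log(eN)$. Since $\Rad\le1$, the hypothesis allows us to assume that $N$ exceeds any fixed constant. Put $K=\lceil\ell\rceil+5$, so that $6\le K\le7\ell$ and $K!\ge e^K\ge100N$.

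\paragraph{A cube inside the class.}
Choose $N$ points on which the Rademacher average is at least $\Rad/2$, and let $H$ be as in Lemma~\ref{lem:dudley} for the restriction of $\calF$ to these points. The integral in that lemma is at most $C\ell\sup_t t\sqrt{H(t)}$. Hence some $t\in[N^{-1/2},2]$ satisfies $t^2H(t)\ge cN\Rad^2/\ell^2$.

Apply Lemma~\ref{lem:shatter} on the distinct points among these $N$, with $\zeta=N^{-2}$. We obtain a set $A\subseteq\bbX$ with $t^2(1+|A|)\ge cN\Rad^2/\ell^4$. Fix a point $x_\circ\in A$, and put $A_0=A\setminus\{x_\circ\}$ and $M=|A_0|$. If the constant in the hypothesis is large enough, then
\begin{equation}
\label{eq:M}
1440K^2\le M\le N-1,\qquad t^2M\ge cN\Rad^2/\ell^4 .
\end{equation}
For $\omega\in\{-1,1\}^{A_0}$, set $\omega_{x_\circ}=1$ and choose $f_\omega\in\calF$ with $|f_\omega(x)-s_x-\omega_x\gamma_x|\le\zeta$ on $A$. These functions are distinct. Define $\calF^+$ by
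\[
f_\omega(x_\star):=T(\omega):=\frac1M\sum_{x\in A_0}\omega_x,
\]
and by $f(x_\star):=0$ for all other $f\in\calF$.

\paragraph{The distributions.}
Let $\bbQ_X$ put mass $1-1/N$ on $x_\star$ and spread the rest uniformly over $A$. Put $z_j=j^2/K^2$ for $1\le j\le K$. The family $\calP$ consists of the distributions on $A\cup\{x_\star\}$ that are proportional to weights of the form
\[
\lambda_{x_\circ}=2N,\qquad\lambda_{x_\star}=0.01,\qquad\lambda_x\in\{z_1,\dots,z_K\}\quad(x\in A_0).
\]
The total weight lies in $[2N,3N]$, so $\bbP_X(x)\ge1/(3NK^2)$ for $x\in A_0$.

\paragraph{Proof of (i).}
The oracle predicts zero on $A$, at a cost of at most $1/N$. At $x_\star$ it predicts
\[
\frac1n\sum_{i\le n:\ X_i\in A_0}\frac{Y_i-s_{X_i}}{M\gamma_{X_i}\bbP_X(X_i)} .
\]
To make this prediction accurate for all of $\calF^+$, we complete the definition of the extension in a different way for the functions outside the cube, replacing the provisional value zero. Let
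\[
T_0(f):=\frac1M\sum_{x\in A_0}\frac{f(x)-s_x}{\gamma_x},
\]
and for $f\notin\{f_\omega\}$ let $f(x_\star)$ be $T_0(f)$ clipped to $[-1,1]$. The oracle also clips its prediction to $[-1,1]$. Before clipping, the prediction is unbiased for $T_0(f^*)$, and its variance is at most
\[
\frac9n\sum_{x\in A_0}\frac1{M^2\gamma_x^2\,\bbP_X(x)}\le\frac{432NK^2}{nMt^2}\le\frac{C\ell^6}{n\Rad^2}
\]
by \eqref{eq:M}. Clipping is $1$-Lipschitz, and $|T_0(f_\omega)-T(\omega)|\le4\zeta/t\le4N^{-3/2}$. Since $1/N\le1/(n\Rad^2)$, the total risk is at most $C\ell^6/(n\Rad^2)$ for every $f^*\in\calF^+$. The rest of the proof uses only the functions $f_\omega$.

\paragraph{Two priors.}
Let $b_j:=\prod_{i\ne j}z_i/(z_i-z_j)$ be the Lagrange weights for extrapolation from $z_1,\dots,z_K$ to zero. Then
\begin{equation}
\label{eq:lagrange}
\sum_{j=1}^Kb_jz_j^r=\one\{r=0\}\quad(0\le r<K),\qquad|b_j|=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le2 .
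\end{equation}
Put $Z=\sum_j|b_j|e^{z_j}\le2eK$. Draw $J_x$, $x\in A_0$, independently with $\Pr(J_x=j)=|b_j|e^{z_j}/Z$. The prior $\pi_\pm$ on $(\bbP_X,f_\omega)$ sets $\lambda_x=z_{J_x}$ and $\omega_x=\pm\sgn(b_{J_x})$. Under $\pi_\pm$ the signs have mean $\pm\beta$, where, by \eqref{eq:lagrange},
\[
\beta=\frac1Z\sum_jb_je^{z_j}\ge\frac1Z\Big(1-2K\sum_{r\ge K}\frac1{r!}\Big)\ge\frac1{6K}.
\]
Chebyshev's inequality and \eqref{eq:M} give
\begin{equation}
\label{eq:cheb}
\pi_\pm\{\pm T(\omega)<\beta/2\}\le\frac4{M\beta^2}\le0.1 .
\end{equation}

\paragraph{The priors are hard to distinguish.}
Consider first an idealized experiment. Each point $x$ independently receives a $\mathrm{Poisson}(\lambda_x)$ number of binary labels, with mean exactly $s_x+\omega_x\gamma_x$ for $x\in A$ and mean $T(\omega)$ for $x=x_\star$.

Fix $x\in A_0$. For $y\in\{-2,2\}^r$, let $p_\pm(y)$ be the probability of $y$ for $r$ independent labels with mean $s_x\pm\gamma_x$. The probabilities of observing exactly $y$ at $x$ under $\pi_+$ and $\pi_-$ differ by
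\[
\frac{p_+(y)-p_-(y)}{Z\,r!}\sum_jb_jz_j^r .
\]
This vanishes for $r=0$ because $p_+=p_-=1$, and for $1\le r<K$ by \eqref{eq:lagrange}. Since $\lambda_x\le1$, the probability of $r\ge K$ is at most $1/K!$. The observations at the points of $A$ are independent under each prior, and those at $x_\circ$ have the same law under both. The count at $x_\star$ is independent of them and is nonzero with probability at most $0.01$. The two idealized mixtures are thus within total variation distance $M/K!+0.01\le0.02$.

Now order the idealized observations at random and keep the first $N$. There are fewer than $N$ with probability at most $2/N\le0.01$. Otherwise, given the parameters, we get $N$ independent draws from $\bbP_X$ with idealized labels. Passing to the true means $f_\omega(x)$ changes their law by at most $N\zeta/4\le0.01$. The actual $N$-sample mixtures are therefore within total variation distance $0.06$.

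\paragraph{Proof of (ii).}
For any estimator, $\Pr_+\{\hat f(x_\star)\le0\}+\Pr_-\{\hat f(x_\star)>0\}\ge0.94$, where $\Pr_\pm$ refers to the mixture under $\pi_\pm$. By \eqref{eq:cheb}, under one of the priors $|\hat f(x_\star)-T(\omega)|\ge\beta/2$ with probability at least $0.37$. The corresponding average risk is at least $0.37(1-1/N)\beta^2/4\ge c/\ell^2$. This completes the proof.

\subsection{Proof of Theorem \ref{thm:dr}}
\label{app:dr}

Define the known measure $\nu$ by $d\nu=d\bbQ_X/\hat\rho$. Then $d\bbP_X=(\hat\rho/\rho^*)\,d\nu$, so $\frac12\nu\le\bbP_X\le2\nu$. Let $\Theta$ be the set of pairs $(u,f)$, with $u$ measurable and $f\in\calF$, such that
\[
\tfrac12\le u\le2,\qquad\int u\,d\nu=1,\qquad\int(u-1)^2(f-\hat f_0)^2u\,d\nu\le\tau^2 .
\]
Under $(u,f)$, a \emph{real draw} is a point $X$ with density $u$ relative to $\nu$, together with a binary label. After the randomization of Section~\ref{sec:estimator}, our data are $\nP$ real draws under $(\hat\rho/\rho^*,f^*)\in\Theta$.

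View estimators as $[-1,1]$-valued functions of the data and the test point. They form a convex, weakly compact subset of $L^2$ of the finite measure $(\nu\otimes\text{counting})^{\otimes\nP}\otimes\bbQ_X$. All likelihoods are bounded, so each risk is convex and continuous. Let $\hat f$ be a minimax estimator over $\Theta$, which exists by Lemma~\ref{lem:minimax}. By the same lemma, it suffices to bound the Bayes risk of each finitely supported prior on $\Theta$ by $(1+\varepsilon)\Orc_n$.

Fix such a prior, let $\pi$ be its marginal on $\calF$, and let $\varphi=f(x_0)$ for a fixed $x_0\in\bbX$. We compare real draws with $\alpha$-thinned draws, where $\alpha=1/48$. The covariates of the thinned draws come from the true $\bbP_X$, whatever the value of $u$.

\paragraph{One replacement.}
Consider any posterior on $\Theta$, with $v$ and $\psi$ as in Lemma~\ref{lem:label}. One thinned draw decreases the variance of $\varphi$, in expectation, by
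\[
G_{\rm or}\le\tfrac1{144}\|\psi\|_{\bbP_X}^2\le\min\big\{\tfrac1{72}\|\psi\|_\nu^2,\ \tfrac1{144}v\big\}.
\]
For a real draw $(X,Y)$, consider the doubly-robust score $U:=\frac1{36}\psi(X)\{Y-\hat f_0(X)\}$. Its conditional mean satisfies
\[
36\,\bbE[U\mid u,f]=\int\psi\,(f-\hat f_0)\,d\nu+\int\psi\,(u-1)(f-\hat f_0)\,d\nu .
\]
The first integral has covariance $\|\psi\|_\nu^2$ with $\varphi$. The second is at most $\sqrt2\,\tau\|\psi\|_\nu$ in absolute value. Using also $|Y-\hat f_0(X)|\le3$ and $u\le2$, we get
\[
36\Cov(\varphi,U)\ge\|\psi\|_\nu^2-\sqrt{2v}\,\tau\|\psi\|_\nu\ge\tfrac12\|\psi\|_\nu^2-\tau^2v,
\qquad
\Var(U)\le\tfrac1{72}\|\psi\|_\nu^2 .
\]
The expected decrease due to a real draw is $G_{\rm real}=\Var(\bbE[\varphi\mid X,Y])$. Expanding $\Var(\bbE[\varphi\mid X,Y]-U)\ge0$ shows that
\[
G_{\rm real}\ge2\Cov(\varphi,U)-\Var(U)\ge\tfrac1{72}\|\psi\|_\nu^2-\tfrac1{18}\tau^2v\ge G_{\rm or}-\tfrac1{18}\tau^2v .
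\]
Hence $v-G_{\rm real}\le(1+\tau^2)(v-G_{\rm or})$.

\paragraph{Combining the replacements.}
Let $m=k(\alpha,\varepsilon)\,n$. For small enough $c_\varepsilon$, we have $m\le\nP$ and $(1+\tau^2)^m\le1+\varepsilon/3$. Replace $m$ thinned draws by real draws one at a time, conditioning on the other $m-1$ draws at each step. By Lemma~\ref{lem:thin}, the expected posterior variance of $f(x_0)$ given $\nP$ real draws is at most
\[
(1+\varepsilon/3)^2\mmse_n(f(x_0);\pi)\le(1+\varepsilon)\mmse_n(f(x_0);\pi).
\]
Integrating over $x_0\sim\bbQ_X$ bounds the Bayes risk by $(1+\varepsilon)\Orc_n$, as required.

\section{Proofs of auxiliary lemmas}
\label{app:aux}

\subsection{Proof of Lemma \ref{lem:label}}

We have $\psi=\bbE[(\varphi-\bbE\varphi)f]$ and $\bbE|\varphi-\bbE\varphi|\le\sqrt v$. So $\psi\in\sqrt v\,\calG$, and in particular $\psi(x)^2\le v$. Since $Y$ takes two values, $\bbE[\varphi\mid Y]$ is affine in $Y$. Therefore
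\[
v-\bbE\Var(\varphi\mid Y)=\frac{\Cov(\varphi,Y)^2}{\Var(Y)}=\frac{\psi(x)^2}{4-\{\bbE f(x)\}^2},
\]
and the denominator lies in $[3,4]$.

\subsection{Proof of Lemma \ref{lem:thin}}

By Lemma~\ref{lem:label}, each further draw multiplies the expected posterior variance by a factor in $[2/3,1]$. Thus $\mmse_j\le\{1+(3/2)^{n-j}\}\mmse_n$ for every $j\ge0$. The number $B$ of non-empty draws is $\mathrm{Binomial}(kn,\alpha)$ and is independent of $f$. The quantity to be bounded is $\bbE\mmse_B$, and
\[
\bbE(3/2)^{n-B}=\big\{\tfrac32(1-\alpha/3)^k\big\}^n .
\]
It suffices to choose $k$ with $\frac32(1-\alpha/3)^k\le\varepsilon/3$.

\subsection{Proof of Lemma \ref{lem:shatter}}

We follow the counting argument of \cite{abch}, keeping track of both values at each coordinate. Round every coordinate to a nearest point of $\zeta\mathbb Z\cap[-1,1]$, which moves it by at most $\zeta$. The rounded vectors are $(t/2)$-separated.

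A \emph{triple} $(x,a,b)$ consists of a coordinate and two grid values with $b-a\ge t/2$. There are at most $B:=p(3/\zeta)^2$ triples. A \emph{pattern} is a set of triples with distinct coordinates. A set $V'$ of rounded vectors \emph{realizes} a pattern if every way of choosing $a$ or $b$ in each of its triples is matched by a member of $V'$. Every non-empty set realizes the empty pattern.

We claim that $|V'|\ge(3B)^j$ implies that $V'$ realizes at least $2^j$ patterns. This is clear for $j=0$. For $j\ge1$, form at least $|V'|/3$ disjoint pairs in $V'$, and assign to each pair a triple that separates it. Some triple $(x,a,b)$ is assigned to at least $(3B)^{j-1}$ pairs. By induction, each of $\{v\in V':v_x=a\}$ and $\{v\in V':v_x=b\}$ realizes at least $2^{j-1}$ patterns, none of which involves $x$. A pattern realized by either set is realized by $V'$. If it is realized by both, then $V'$ also realizes its union with $(x,a,b)$. This gives at least $2^j$ patterns and proves the claim.

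Take a largest pattern realized by the whole rounded set, and let $A$ be its set of coordinates. There are at most $(B+1)^{|A|}$ patterns of size at most $|A|$. Hence
\[
\Big\lfloor\frac{\log|V|}{\log(3B)}\Big\rfloor\log2\le|A|\log(B+1),
\]
which gives (i). Part (ii) holds with $s_x=(a+b)/2$ and $\gamma_x=(b-a)/2$ for each triple $(x,a,b)$ of the pattern.

\subsection{Proof of Lemma \ref{lem:norm}}

Put $\bar\Rad=\max\{\Rad_N,N^{-1/2}\}$ and $\ell=\log(eN)$. By dominated convergence, we may restrict all suprema to the countable set of rational absolutely convex combinations of $\calF_0$.

\paragraph{Covering numbers.}
We first show that for $8\bar\Rad<r\le1$, the restriction of $\calG$ to any $2N$ points has an $r$-cover in the supremum norm whose size has logarithm at most
\begin{equation}
\label{eq:cover}
h(r):=CN\bar\Rad^2\ell^2/r^2 .
\end{equation}
Apply Lemma~\ref{lem:shatter}, with $\zeta=r/8$, to a maximal $r$-separated subset of the restriction. For the resulting set $A$ and every sign vector $\omega$, some $g\in\calG$ has $\omega_x\{g(x)-s_x\}\ge r/8$ on $A$. If $|A|\ge N$, this gives $\Rad_N\ge r/8$, which is excluded. If $1\le|A|<N$, form a design of size $N$ from the points of $A$, repeating each at least $N/(2|A|)$ times. Choose $\omega_x$ to be the sign of the sum of the $\sigma_i$ at $x$. The terms $s_x$ contribute zero in expectation, so Khintchine's inequality gives
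\[
\Rad_N\ge\frac r8\cdot\frac{|A|}N\sqrt{\frac N{4|A|}}=\frac r{16}\sqrt{\frac{|A|}N}.
\]
Thus $|A|\le256N\bar\Rad^2/r^2$, and Lemma~\ref{lem:shatter}(i) gives \eqref{eq:cover}.

\paragraph{Decomposition into levels.}
Let $X_1,\dots,X_N$ and $X_1',\dots,X_N'$ be independent samples from $\mu$, with empirical distributions $\hat\mu$ and $\hat\mu'$. Set $a=(1+\varepsilon)^{1/5}$, and for $j\ge0$ let
\[
t_j=a^{-j},\qquad w_j=t_j^2-t_{j+1}^2,\qquad r_j=(t_{j+1}-t_{j+2})/2 .
\]
Let $J$ be the least $j\ge0$ with $r_j\le8\bar\Rad$. Then $J\le C_\varepsilon\ell$ and $t_J\le C_\varepsilon\bar\Rad$. Telescoping shows that for $z\in[0,1]$,
\[
z^2\le t_J^2+\sum_{j<J}w_j\one\{z>t_{j+1}\},\qquad\sum_{j\ge0}w_j\one\{z>t_{j+2}\}\le a^4z^2 .
\]
Consequently,
\begin{equation}
\label{eq:levels}
ND_\varepsilon(\hat\mu',\hat\mu)\le Nt_J^2+\sum_{j<J}w_jU_j,
\qquad
U_j:=\sup_{g\in\calG}\sum_{i=1}^N\Big[\one\{|g(X_i')|>t_{j+1}\}-a\one\{|g(X_i)|>t_{j+2}\}\Big].
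\end{equation}

\paragraph{Control of one level.}
Fix $j<J$. Condition on the unordered pairs $\{X_i,X_i'\}$, whose orders are then independent and uniform. Take an $r_j$-cover on these points as in \eqref{eq:cover}. For a member $v$ of the cover, let $\chi_v$ be the indicator that $|v|>(t_{j+1}+t_{j+2})/2$. If $v$ is within $r_j$ of $g$, then $\one\{|g|>t_{j+1}\}\le\chi_v\le\one\{|g|>t_{j+2}\}$. Hence
\[
U_j\le\max_v\sum_{i=1}^N\{\chi_v(X_i')-a\chi_v(X_i)\}.
\]
Each summand is either a non-positive constant, or equals $1$ and $-a$ with equal probabilities. Since $a>1$, there is $\lambda_0\in(0,1]$, depending only on $\varepsilon$, with $e^{\lambda_0}+e^{-a\lambda_0}\le2$. Summing over the cover gives $\bbE e^{\lambda_0U_j}\le e^{h(r_j)}$.

\paragraph{Combining the levels.}
We have $\sum_jw_j\le1$ and $w_jh(r_j)\le C_\varepsilon N\bar\Rad^2\ell^2$. By \eqref{eq:levels} and H\"older's inequality,
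\[
\bbE\exp\{\lambda_0ND_\varepsilon(\hat\mu',\hat\mu)\}\le\exp\Big\{Nt_J^2+\sum_{j<J}w_jh(r_j)\Big\}\le\exp(C_\varepsilon N\kappa_N).
\]
Moreover,
\[
D_\varepsilon(\mu,\hat\mu)\le\bbE[D_\varepsilon(\hat\mu',\hat\mu)\mid\hat\mu],\qquad
D_\varepsilon(\hat\mu',\mu)\le\bbE[D_\varepsilon(\hat\mu',\hat\mu)\mid\hat\mu'].
\]
Jensen's inequality now gives the lemma for $\lambda=\lambda_0N$, then for all smaller $\lambda\ge0$, and finally the bound on $\bbE D$.

\end{document}
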